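# A Short Proof of the Complexity Dichotomy for Weighted Sparsity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Weighted Sparsity Problem (WSP) asks for a matrix that is row-equivalent to a given one and whose non-zeros have least total weight, each column having a positive weight. McCormick and Chang classified its complexity under a non-degeneracy assumption, the Matching Property. WSP is strongly NP-hard with at most three non-zeros per row and per column, and polynomial with at most two per row or at most two per column. We give a short proof of the whole classification.

Hardness follows from a sign argument and needs two distinct weights instead of five. As in the original, the hard instances are sparsity patterns carrying non-degenerate real values; if rational values must be written out, the reduction is randomized. With two non-zeros per column, we show that an optimal transformation can be assembled from pieces of the rows of one inverse matrix, and that Gomory–Hu trees find the pieces. This also repairs the original algorithm for that case, which is suboptimal on a 2 × 4 example.

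## 0. Introduction

Row operations leave the solutions of a linear system unchanged, but they can change its sparsity a great deal. When some columns are used more often than others, non-zeros in those columns should cost more. Let A be a real m × n matrix whose column j has weight w_j > 0. For a row vector y ∈ R^m, let

wt(y) = Σ { w_j : j ∈ supp(yA) },

where supp denotes the set of non-zero positions. McCormick and Chang (1993) studied the following two problems.

> **Weighted Sparsity Problem (WSP):** Find a non-singular m × m matrix T whose rows have least total weight wt.

> **One Row Weighted Sparsity Problem (ORWSP):** Given a row index i, minimize wt(y) subject to y_i = 1.

We take A to have full row rank. Otherwise keep a basis of its rows and reduce the remaining rows to zero.

The classification of McCormick and Chang assumes the Matching Property (MP), defined in Section 1. The table shows where we prove each part.

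| Non-zeros of A | WSP and ORWSP | Assumptions |
|---|---|---|
| at most 3 per row and per column | strongly NP-hard, Thm 3.1 | (MP), two distinct weights; input conventions in Section 3 |
| at most 2 per row | P, Thm 4.1 | rational data |
| at most 2 per column | P, Thm 4.2 | rational data, (MP) |

All three proofs rest on one spanning condition, given in Section 2. In Section 3 we keep most of the sparsity pattern of McCormick and Chang. We drop their enforcer column and their hierarchy of weights, and we read a node cover directly from the signs of a solution.

Section 4 takes a different route from theirs. They solve constrained one-row problems and then show that the solutions fit together, using four lemmas and a non-singularity theorem of Hoffman and McCormick (1984). We list m² candidate rows and choose among them greedily, so non-singularity is automatic. Section 5 gives the example on which the earlier algorithm fails.

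## 1. Review of Previous Results

A *matching* in a matrix is a set of non-zeros, no two in the same row or column. Hoffman and McCormick (1984) gave a polynomial algorithm for equal weights under the

> **Matching Property (MP):** The rank of every submatrix of A is the largest size of a matching in that submatrix.

Our proofs use no result from that paper or from McCormick and Chang (1993). They rely on the following two classical facts. A *node cover* of a graph is a set of nodes meeting every edge.

**Theorem 1.1 (Garey, Johnson and Stockmeyer (1976)):** *Deciding whether a graph of maximum degree three has a node cover of at most a given size is NP-complete.*

**Theorem 1.2 (Gomory and Hu (1961)):** *Given an undirected graph on m + 1 nodes with non-negative capacities, m maximum flow computations produce a tree on the same nodes with this property: deleting any tree edge uv splits the nodes into the two sides of a minimum u–v cut of the graph.*

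Several other ideas below have earlier sources.

- The greedy characterization of sparsest bases is due to Coleman and Pothen (1986); see also Gottlieb and Neylon (2016). Lemma 2.1 is its weighted form.
- Horton (1987) found minimum cycle bases by running the greedy algorithm on a short list of candidates.
- It is known that a Gomory–Hu tree gives a minimum cut basis; see Bunke, et al. (2007). The second half of Lemma 4.4 is a proof of this fact.
- McCormick and Chang already used minimum cuts for two non-zeros per column. They also saw that cancelled columns form a tree and should be compared with heavy columns. Lemma 4.3 turns that observation into a statement about all bases.

## 2. Restating the Objective as a Spanning Condition

Say that a set C ⊆ R^m **dominates** y if y is a linear combination of members of C, each of weight at most wt(y). Domination is transitive: if C dominates every member of a set that dominates y, then C dominates y.

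**Lemma 2.1:**

(a) *The rows of an optimal T dominate every vector.*

(b) *Suppose a finite set C dominates every vector. Scan C in order of non-decreasing weight, keeping each vector that is independent of those already kept. The kept vectors are the rows of an optimal T.*

**Proof:** (a) Expand y in the rows of T. Any row with a non-zero coefficient can be replaced by y without making T singular, so that row weighs at most wt(y).

(b) For each θ, the kept vectors of weight at most θ span all members of C of weight at most θ. Hence they span all vectors of weight at most θ. So the kept vectors form a basis, and no basis has more members of weight at most θ. Thus, for each k, the k-th lightest kept vector weighs no more than the k-th lightest member of any basis. ∎

**Corollary 2.2:** *If T is optimal, then the lightest row of T with a non-zero i-th entry solves ORWSP for row i, after scaling.*

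**Proof:** If y_i = 1, then some row used in the expansion of y has a non-zero i-th entry. By (a), that row weighs at most wt(y). ∎

It therefore suffices to prove hardness for ORWSP and to give algorithms for WSP.

## 3. Three Non-Zeros Make WSP NP-Hard

Hardness under (MP) requires a convention for numerical values. The reduction of McCormick and Chang specifies a sparsity pattern and weights, and takes the non-zeros to be real numbers satisfying (MP). We do the same, and "strongly" refers to the size of the weights. Explicit values are discussed after the proof.

**Theorem 3.1:** *With this convention, ORWSP and WSP are strongly NP-hard under (MP), even with at most three non-zeros per row and per column and only two distinct weights.*

**Proof:** Let G = (N, E) have maximum degree three, with edges numbered 1, …, q. Let τ be the size of a smallest node cover, and put W = q + |N| + 1.

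The matrix A has one row for each edge e and one for each pair (e, v) with v an end of e. Call the corresponding coordinates of y t_e and x_ev. We specify each column by the entry of yA that it produces.

| Column | Entry of yA | Weight |
|---|---|---|
| link e, for e < q | t_e − t_{e+1} | W |
| edge e = uv | t_e − x_eu − x_ev | W |
| incidence (e, v) | x_ev | 1 |
| node v | Σ_{e ∋ v} x_ev | 1 |

Only the signs of these coefficients matter: each may be multiplied by its own arbitrary positive number. In particular, we may take the non-zeros to be algebraically independent, so that (MP) holds. Every row and every column has at most three non-zeros. Also A has full row rank, since yA = 0 forces first x = 0 and then t = 0.

We claim that

min { wt(y) : t_1 = 1 } = q + τ.  (3.1)

Take a smallest node cover and assign each edge e to an end v in the cover. Starting from t_1 = 1, choose the other t_e so that the link entries vanish. For each e, choose x_ev so that the edge entry vanishes, with the variable at the other end set to zero. What remains is q incidence entries and at most τ node entries, so wt(y) ≤ q + τ < W.

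Conversely, suppose that t_1 = 1 and wt(y) < W. Then all link and edge entries vanish. Hence every t_e is positive, and every edge e has an end v with x_ev > 0. Let

H = { v ∈ N : the node entry of v is non-zero, or x_ev < 0 for some e }.

If x_ev > 0, then v ∈ H, because the node entry of v can vanish only if another of its terms is negative. So H is a node cover. Now yA has at least q positive incidence entries. In addition, each v ∈ H supplies its own non-zero node entry or negative incidence entry. Thus wt(y) ≥ q + |H| ≥ q + τ.

This proves (3.1). Theorem 1.1 gives the result for ORWSP, and Corollary 2.2 gives it for WSP. ∎

**Corollary 3.2:** *Under the same convention and restrictions, the decision version of ORWSP is strongly NP-complete.*

**Proof:** Some y with y_i = 1 makes yA vanish on a column set Z exactly when deleting row i does not lower the rank of the columns in Z. Under (MP) this is tested by two matching computations, so Z is a certificate. ∎

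This test also shows that (3.1) holds for every matrix with our pattern that satisfies (MP), whatever its signs.

For an explicit real instance, use the square roots of distinct small primes as magnitudes. A square submatrix with a perfect matching then has as determinant a signed sum of square roots of distinct square-free integers. Such a sum is non-zero (Besicovitch (1940)), so (MP) holds. The reduction reads only the zero patterns of T and TA.

For a rational instance, draw the magnitudes independently and uniformly from {1, …, m·2^{m+n+1}}. There are at most 2^{m+n} minors, each of degree at most m, so (MP) holds with probability at least 1/2 by the lemma of Schwartz (1980). Neither McCormick and Chang nor we give a deterministic rational choice. For general patterns, finding one is the open problem of deterministically representing transversal matroids; see Tillmann and Pfetsch (2014) and Koana and Kumabe (2026).

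## 4. Two Non-Zeros per Row or per Column Make WSP Polynomial

In this section the data are rational. Fix a set B of m linearly independent columns of maximum total weight, which the greedy algorithm finds. Let r^b, for b ∈ B, be the rows of the inverse of this submatrix. Thus r^b A is 1 in column b and 0 in the other columns of B, and every y satisfies

y = Σ_{b ∈ B} (yA)_b r^b.  (4.1)

If e ∉ B and (r^b A)_e ≠ 0, then exchanging b for e gives another column basis. By the choice of B,

(r^b A)_e ≠ 0 implies w_b ≥ w_e.  (4.2)

**Theorem 4.1:** *If A has at most two non-zeros per row, then the vectors r^b are the rows of an optimal T. Hence WSP and ORWSP are in P for such matrices.*

**Proof:** Join row i to column j when a_ij ≠ 0. A connected component with k rows has at most 2k edges, and so has at most k + 1 columns. Exactly k of these lie in B. Therefore supp(r^b A) is either {b} or {b, e} for some e ∉ B.

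By (4.1) and Lemma 2.1(b), it is enough to show that (yA)_b ≠ 0 implies wt(r^b) ≤ wt(y). This is clear unless supp(r^b A) = {b, e} and (yA)_e = 0. In that case the term for b in

0 = (yA)_e = Σ_{c ∈ B} (yA)_c (r^c A)_e

is non-zero, so the term for some c ≠ b is non-zero too. By (4.2), wt(y) ≥ w_b + w_c ≥ w_b + w_e = wt(r^b). ∎

**Theorem 4.2:** *If A satisfies (MP) and has at most two non-zeros per column, then WSP and ORWSP are in P. WSP can be solved by Gaussian elimination, sorting, and m² maximum flow computations on graphs with m + 1 nodes.*

The proof takes two lemmas, in which A is as in the theorem. For a row set S, write y|S for the vector obtained from y by setting the coordinates outside S to zero. A **piece** is a vector of the form r^b|S.

**Lemma 4.3:** *The pieces dominate every vector y.*

**Proof:** We use induction on |B ∩ supp(yA)|. Let S = supp(y). Let Z be the set of columns that have a non-zero in some row of S but in which yA vanishes. Then

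supp(z) ⊆ S implies supp(zA) ⊆ supp(yA) ∪ Z.  (4.3)

A single term cannot cancel, so each column of Z has two non-zeros, both in rows of S. Regard these columns as the edges of a graph on S.

This graph is a forest. Indeed, the rows and columns of a cycle (possibly of length two) would form a square submatrix with a perfect matching. The corresponding part of y would be a non-zero left null vector of that submatrix, contrary to (MP).

**Case 1 (Z ⊆ B):** Restricting (4.1) to S gives

y = Σ_{b ∈ B} (yA)_b (r^b|S).

If (yA)_b ≠ 0, then Z ⊆ B ∖ {b}, so r^b A vanishes on Z. So does (r^b|S)A, since the columns of Z have no non-zeros outside S. By (4.3), wt(r^b|S) ≤ wt(y). Thus the pieces dominate y. This case includes y = 0, the base of the induction.

**Case 2 (some e ∈ Z is not in B):** Call a vector z *good* if

e ∈ supp(zA) ⊆ supp(yA) ∪ {e}.

A good vector exists. Delete e from the forest, let S′ be the node set of the component containing one end of e, and take z = y|S′. Every other edge of Z has both ends in S′ or neither, while e has exactly one. So zA vanishes on Z ∖ {e} but not at e, and (4.3) applies.

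Let z be good. Since (zA)_e ≠ 0, (4.1) and (4.2) give a column b ∈ B with (zA)_b ≠ 0 and w_b ≥ w_e. As z is good, (yA)_b ≠ 0 as well. Choose λ ≠ 0 so that z′ = y − λz has (z′A)_b = 0. Since (yA)_e = 0, we get

e ∈ supp(z′A) ⊆ (supp(yA) ∖ {b}) ∪ {e}.

So z′ is good, wt(z′) ≤ wt(y), and z′A has fewer non-zeros in B than yA has.

Apply the same step to z′ in place of z. It gives a vector z″ = y − μz′ with the same three properties. Then y = z″ + μz′, so {z′, z″} dominates y. By induction the pieces dominate z′ and z″, and hence y. ∎

**Lemma 4.4:** *For any r ∈ R^m, m maximum flow computations find sets D_1, …, D_m such that the vectors r|D_i dominate r|S for every row set S.*

**Proof:** Build a graph on {0, 1, …, m}. For each column j, consider the rows i with r_i a_ij ≠ 0.

- If there is none, add nothing.
- If there is one, say i, add an edge i0 of capacity w_j.
- If there are two, say i and k, and (rA)_j = 0, add an edge ik of capacity w_j.
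- If there are two and (rA)_j ≠ 0, add a triangle on i, k, 0 with capacity w_j/2 on each edge.

For S ⊆ {1, …, m}, the edges added for column j contribute w_j to the cut around S if ((r|S)A)_j ≠ 0, and contribute nothing otherwise. So this cut has capacity wt(r|S).

Root the tree of Theorem 1.2 at node 0. Let p(i) be the parent of i, and let D_i consist of i and its descendants. Let χ be the indicator function of S, with χ(0) = 0. Telescoping along the path from each node to the root gives

r|S = Σ_{i=1}^{m} (χ(i) − χ(p(i))) (r|D_i).

If the i-th coefficient is non-zero, then S separates i from p(i). Since D_i is a minimum cut between these two nodes, wt(r|D_i) ≤ wt(r|S). ∎

**Proof of Theorem 4.2:** Apply Lemma 4.4 to each of the m vectors r^b. The resulting m² vectors dominate every piece, so by Lemma 4.3 they dominate every vector. Lemma 2.1(b) selects an optimal T from them, and Corollary 2.2 then solves ORWSP. Every entry of a candidate is zero or an entry of the inverse of a submatrix of A, so all of the linear algebra takes polynomial time. ∎

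## 5. Conclusions and Extensions

The algorithm of Theorem 4.2 uses m² flow computations, while the Global Tree Algorithm of McCormick and Chang uses m. However, that algorithm is not always optimal as stated in the version of their paper available to us. It fixes a maximum weight matching. For each row i it then minimizes wt(y), subject to y_i = 1 and to keeping the column matched to i non-zero. Consider

```
w  =    3  5  2  2

A  =  ( 1  1  0  0 )
      ( 0  1  1  1 )
```

This matrix satisfies (MP), and its unique maximum weight matching pairs row 1 with column 1 and row 2 with column 2. The two constrained problems have solutions (1, −1) and (0, 1), of total weight 7 + 9 = 16. But the basis (1, −1), (1, 0) has weight 7 + 8 = 15.

The rows of T can be ordered so that TA retains the matching, or so that T has a non-zero diagonal, but not always both at once. Theorem 4.2 shows that the classification itself is correct.

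Finally, Section 4 uses (MP) only to show that Z is a forest. Theorem 4.2 therefore holds for every generalized network matrix in which each cycle has a non-singular submatrix.
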